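# Kernel Modified Logistic Regression: An Optimal Training Algorithm and the Cost of Approaching SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

Modified Logistic Regression (MLR) is a family of smooth classifiers that tends to the Support Vector Machine (SVM) as a parameter $\gamma$ grows. We determine, up to absolute constant factors, how many kernel evaluations are needed to train it with an arbitrary bounded kernel. For $n$ examples, regularization coefficient $\lambda$ and objective error $\epsilon$, the answer is

$$\Theta\left(\min\left\{\frac{1}{\lambda^2\epsilon^2},\ \ \frac{\gamma}{\lambda^2\epsilon},\ \ \frac{\gamma}{\lambda}\sqrt{\frac{n}{\lambda\epsilon}},\ \ n^2\right\}\right).$$

The same formula holds for SVM with $\gamma=\infty$, and for ordinary logistic regression, ridge regression and the squared hinge loss with $\gamma=1$. The two middle terms are attained, also in running time, by a new algorithm called "MLR-MG". In particular, kernel MLR can be trained to error $1/(\lambda n)$ in time $O(\gamma n/\lambda)$, while kernel SVM needs $\Omega(n^2)$ evaluations for that error in the worst case. The algorithm also has a multiclass version.

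## 1. Introduction

Logistic Regression (LR) and SVM minimize similar objectives and often produce similar classifiers. Zhang, Jin, Yang and Hauptmann (2003) connected them through MLR, whose objective is within $\ln 2/\gamma$ of the SVM objective. With the linear kernel and a fixed $\lambda$, they observed that the smooth problem can be trained in time proportional to $n$, whereas SVM$^{light}$ scales superlinearly. They left the theoretical complexity open, and they mentioned a nonlinear kernel version without studying it.

With a kernel, smoothness appears to lose its advantage. The classifier is a sum over the examples, so one exact gradient takes $n^2$ kernel evaluations. Stochastic gradient descent takes $O(1/(\lambda\epsilon))$ steps, but each step lengthens the sum, and the total cost is $O(1/(\lambda\epsilon)^2)$. Cesa-Bianchi, Mansour and Shamir (2015) proved that this cost is unavoidable for the absolute loss. Their results did not determine the dependence on $\epsilon$ for the hinge loss or for smooth losses.

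We show that smoothness gives a quadratic saving in $1/\epsilon$, and we find how the saving disappears as MLR approaches SVM. For fixed $\lambda$ and $\gamma$, our algorithm costs $O(1/\epsilon)$ down to error $1/n$, and $O(\sqrt{n/\epsilon})$ below it. The cost becomes quadratic in $n$ only at error $n^{-3}$. No assumption is made on the spectrum of the kernel or on the margins of the examples. We also prove a matching lower bound for all randomized algorithms that see the examples through the kernel. Neither bound contains a logarithmic factor.

Section 2 fixes the model and discusses earlier work. Section 3 builds and analyzes MLR-MG, and Section 4 treats several classes. Section 5 constructs the hard datasets, Section 6 proves the matching bounds, and Section 7 discusses their scope.

## 2. Reviews and Related Works

### 2.1. MLR and SVM

The examples have labels $y_i\in\{+1,-1\}$ and feature vectors $\phi_i$ in a Hilbert space. The kernel values are $K_{ij}=\langle\phi_i,\phi_j\rangle$, with $K_{ii}\le1$. We minimize

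$$O(w)=\frac1n\sum_{i=1}^n g(y_i\langle w,\phi_i\rangle)+\lambda\|w\|^2 .$$

An intercept can be included as a constant feature. It is then penalized, which differs from the convention of Zhang et al. (2003).

The MLR loss (Zhang & Oles, 2001; Zhang et al., 2003) is

$$g_\gamma(z)=\frac1\gamma\ln\left(1+e^{-\gamma(z-1)}\right),\qquad \gamma\ge1,$$

and the SVM loss is $g_\infty(z)=\max\{0,1-z\}$. We also consider the LR loss $\ln(1+e^{-z})$ and the two *quadratic losses* $\frac12(1-z)^2$ and $\frac12\max\{0,1-z\}^2$. For these last three we put $\gamma=1$.

A vector $w$ is an *$\epsilon$-solution* if $O(w)\le\min O+\epsilon$. We assume $0<\lambda\le1/100$ and $0<\epsilon\le1$, and write

$$\kappa=\frac{\gamma}{2\lambda},\qquad N=\frac1{2\lambda\epsilon},\qquad \nu=\min\{n,N\}.$$

It is convenient to rescale. Put $u=2\lambda w$, $u(i)=\langle u,\phi_i\rangle$ and $h_i(z)=2\lambda\, g(y_iz/(2\lambda))$. Then

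$$F(u)=\frac1n\sum_i h_i(u(i))+\frac12\|u\|^2=2\lambda\,O(w).$$

Let $u^*$ be the minimizer and let $\Delta(u)=F(u)-F(u^*)$. The goal becomes $\Delta(u)\le1/N$. By strong convexity,

$$\Delta(u)\ge\tfrac12\|u-u^*\|^2. \tag{1}$$

For finite $\gamma$, each $h_i$ is convex and $h_i'$ is $\kappa$-Lipschitz. Define

$$G(u)=\frac1n\sum_i h_i'(u(i))\phi_i,\qquad q(u)=\Big(\frac1n\sum_i h_i'(u(i))^2\Big)^{1/2}.$$

We have $q(u^*)\le1$. For MLR and LR this holds because $|g'|\le1$. For the quadratic losses $(g')^2=2g$, so $q(u^*)^2\le2\,O(0)=1$.

A convex function with a $\kappa$-Lipschitz derivative satisfies

$$h(a)-h(b)-h'(b)(a-b)\ge\frac{(h'(a)-h'(b))^2}{2\kappa}.$$

Averaging this over the examples, and using $u^*+G(u^*)=0$ and $\kappa\ge1$, gives

$$\|u-u^*\|^2+\frac1n\sum_i\big(h_i'(u(i))-h_i'(u^*(i))\big)^2\le2\kappa\Delta(u). \tag{2}$$

In particular,

$$q(u)^2\le2+4\kappa\Delta(u). \tag{3}$$

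### 2.2. Kernel Training

We use the model of Cesa-Bianchi et al. (2015). An algorithm knows the labels and the parameters, requests entries $K_{ij}$ adaptively, and outputs the coefficients of a combination of the $\phi_i$. Let $Q$ be the smallest budget of kernel evaluations with which some randomized algorithm returns an $\epsilon$-solution with probability at least $9/10$ on every dataset.

The *cost* of a procedure is its running time. A kernel evaluation, a loss derivative, an arithmetic operation and a random draw each count as one step.

An *expansion* is a list of terms $\beta\phi_i$, in which indices may repeat. We identify it with the sum of its terms. Its *size* is the number of terms, and its *mass* is the sum of their $|\beta|$. Thus $\|v\|\le\operatorname{mass}(v)$, and computing $v(i)$ costs $O(\operatorname{size}(v))$. We write

$$\|v\|_n^2=\frac1n\sum_i v(i)^2,\qquad \operatorname{rms}(X)=(\mathbb E X^2)^{1/2}.$$

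We will use the following standard fact (Shalev-Shwartz et al., 2011; Lacoste-Julien et al., 2012), whose proof is recalled in the Appendix. If $g$ is 1-Lipschitz, then $T$ steps of stochastic gradient descent cost $O(T^2)$ and give an expansion $u$ with

$$\operatorname{size}(u)\le T,\qquad \operatorname{mass}(u)\le1,\qquad \mathbb E\Delta(u)\le8/T. \tag{4}$$

### 2.3. Related Works

The closest work is that of Cesa-Bianchi et al. (2015). Besides their tight result for the absolute loss, they showed that order $1/\lambda^2$ evaluations are necessary for a small constant error with the hinge and squared losses.

Fernández, Woodruff and Yasuda (2019) studied the relative error of the coefficient vector in kernel ridge regression. Their lower bound nearly matches an algorithm of Musco and Musco (2017), and they asked for the complexity under guarantees on the objective value. We answer that question for additive error, in the worst case over kernels. Our hard datasets use hidden clusters, an idea taken from these two lower-bound papers.

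Nyström methods (Rudi et al., 2017; Marteau-Ferey et al., 2019) match the order of the exact solution's excess risk, at a cost governed by the effective dimension. They are very efficient when the spectrum decays quickly, but they cannot give our bound for every kernel. For example, when $K$ is the identity and $\lambda n\ge1$, an expansion with fewer than $n/2$ terms has error $\Omega(1/(\lambda n))$. Comparing that many centers with all the examples takes quadratic time.

Our algorithm uses several known ideas.

- **Short approximations of kernel sums.** Repeated halving is the basis of kernel coresets and thinning (Phillips & Tai, 2020; Dwivedi & Mackey, 2021; Shetty et al., 2022). Our halving step combines Maurey's sampling argument (Pisier, 1981) with the classical bound for the Widrow-Hoff rule (Cesa-Bianchi et al., 1996).
- **Multilevel Monte Carlo.** Sampling the terms of a telescoping sum at different rates is due to Heinrich (2001) and Giles (2008). Hu et al. (2021) applied it to gradients of nested expectations.
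- **Variance reduction.** Our inner loop is SVRG (Johnson & Zhang, 2013), with increasingly accurate estimates of the full gradient as in Frostig et al. (2015).

A single short approximation does not suffice. Making its bias negligible by the Lipschitz bound requires accuracy $1/(\kappa\sqrt N)$, hence about $\kappa\sqrt N$ terms, and this leads to a cost of order $\epsilon^{-3/2}$. The new ingredient is a chain of approximations that removes the bias at only a constant factor more than the cost of using its coarsest member.

## 3. Multilevel Training

Throughout this section $\gamma$ is finite, except in the last assertion of Theorem 4. The gradient $G(u)$ has one coefficient $h_i'(u(i))$ for each example. With $m$ kernel evaluations per example, we can find these coefficients to accuracy about $\kappa/m$. If their errors point in the same direction, the squared error of the gradient is of order $\kappa^2/m^2$. We will reduce it to $\kappa^2/(m^2n)$ with the same order of work.

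### 3.1. Approximating the Classifier

Let $v$ be an expansion of mass $A$, and let $M\ge r\ge1$ be integers. The procedure **Shrink**$(v,M,r)$ returns zero if $A=0$, and otherwise works as follows.

1. Draw $M$ terms $\beta\phi_i$ of $v$ independently, with probabilities $|\beta|/A$. Let $z_0$ be the sum of the corresponding terms $(A/M)\operatorname{sign}(\beta)\phi_i$.
2. For $t=1,\dots,r$, draw a uniform example $i_t$ and put
$$z_t=z_{t-1}+\big(v(i_t)-z_{t-1}(i_t)\big)\phi_{i_t}.$$
3. Return one of $z_0,\dots,z_{r-1}$, chosen uniformly.

**Proposition 1** *Shrink costs $O(r(\operatorname{size}(v)+M))$. Its output $z$ has size at most $2M$, and*

$$\mathbb E\|v-z\|_n^2\le\frac{A^2}{Mr},\qquad \operatorname{rms}(\operatorname{mass}(z))\le A\Big(1+\sqrt{r/M}\Big).$$

See the Appendix for the proof.

### 3.2. Approximating the Gradient

Let $S\le n$ and $m$ be positive integers, and let $u$ be an expansion of size at most $S$. Let $L$ be the least nonnegative integer with $m2^L\ge S$. For $1\le k\le L$ define

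$$d_k=2^{\min\{k,L-k\}/2},\qquad M_k=m2^{L-k},\qquad r_k=\lceil md_k\rceil,\qquad s_k=\big\lceil m2^k/\sqrt{d_k}\,\big\rceil .$$

Note that $r_k\le M_k$. The factors $d_k$ are largest in the middle of the chain. This makes both the cost and the variance sum geometrically from its two ends.

The procedure **Grad**$(u,S,m)$ works as follows. All samples of examples are uniform and independent.

1. Put $v_0=u$, and $v_k=\mathrm{Shrink}(v_{k-1},M_k,r_k)$ for $k=1,\dots,L$.
2. If $S=n$, put $D_0=G(v_L)$. Otherwise let $D_0$ be the average of $h_i'(v_L(i))\phi_i$ over $S$ sampled examples.
3. For $k=1,\dots,L$, let $D_k$ be the average over $s_k$ sampled examples of
$$\big[h_i'(v_{k-1}(i))-h_i'(v_k(i))\big]\phi_i .$$
4. Return $\hat G=D_0+D_1+\dots+D_L$.

**Theorem 2** *There is an absolute constant $c\ge1$ with the following property. If $u$ has mass $A$, then Grad costs $O(Sm)$, the size of $\hat G$ is at most $5S$, $\mathbb E\hat G=G(u)$, and*

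$$\mathbb E\|\hat G-G(u)\|^2\le\frac{2q(u)^2}{S}\mathbf 1\{S<n\}+\frac{c^2\kappa^2A^2}{m^2S},$$

$$\operatorname{rms}(\operatorname{mass}(\hat G))\le q(u)+\frac{c\kappa A}{m}.$$

**Proof**
If $L=0$, then $S\le m$ and $\hat G=D_0$ is computed from $u$ itself, so all the claims are immediate. Assume $L\ge1$. Then $S\le m2^L<2S$. We will use

$$\sum_k d_k^{-1/2}\le2\sum_{j\ge0}2^{-j/4}\le13 .$$

*Cost and size.* Both $v_{k-1}$ and $v_k$ have size at most $4M_k$. Building $v_k$ costs $O(r_kM_k)=O(Sm\,2^{-k/2})$. Computing $D_k$ costs $O(s_kM_k)=O(Sm\,d_k^{-1/2})$. Since $v_L$ has size at most $2m$, computing $D_0$ costs $O(Sm)$. The total is $O(Sm)$. The size of $\hat G$ is at most $S+\sum_k m2^k\le5S$.

*Accuracy of the chain.* We have $r_k/M_k\le2\cdot2^{-(L-k)/2}$. Applying Proposition 1 conditionally at each level gives

$$\operatorname{rms}(\operatorname{mass}(v_k))\le c_1A,\qquad c_1=\prod_{j\ge0}\big(1+\sqrt2\cdot2^{-j/4}\big)<\infty .$$

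Put $\rho_k=\operatorname{rms}(\|v_{k-1}-v_k\|_n)$. By the same proposition, $\rho_k^2\le c_1^2A^2/(M_kr_k)$. Now $M_kr_k\ge m^22^{L-k}$ and $M_kr_ks_k\ge m^2S\sqrt{d_k}$. Therefore

$$\sum_k\rho_k\le\frac{4c_1A}{m},\qquad \sum_k\frac{\rho_k^2}{s_k}\le\frac{13c_1^2A^2}{m^2S}. \tag{5}$$

Since $q(v_L)\le q(u)+\kappa\|u-v_L\|_n$, we also get

$$\operatorname{rms}(q(v_L))\le q(u)+4c_1\kappa A/m. \tag{6}$$

*Mean and variance.* Condition on $v_0,\dots,v_L$. The vectors $D_0,\dots,D_L$ are then independent, and their means add up to

$$G(v_L)+\sum_{k=1}^L\big(G(v_{k-1})-G(v_k)\big)=G(u).$$

This does not depend on the chain. Hence $\hat G$ is unbiased, and its mean squared error is the expected sum of the conditional variances.

The conditional variance of $D_0$ is at most $\mathbf 1\{S<n\}\,q(v_L)^2/S$. For $k\ge1$, that of $D_k$ is at most $\kappa^2\|v_{k-1}-v_k\|_n^2/s_k$. By (5) and (6), the expected sum is at most

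$$\frac{2q(u)^2}{S}\mathbf 1\{S<n\}+\frac{45c_1^2\kappa^2A^2}{m^2S}.$$

*Mass.* By Jensen's inequality, $\operatorname{rms}(\operatorname{mass}(D_0))\le\operatorname{rms}(q(v_L))$ and $\operatorname{rms}(\operatorname{mass}(D_k))\le\kappa\rho_k$ for $k\ge1$. These bounds add up to at most $q(u)+8c_1\kappa A/m$. Thus $c=8c_1$ works. ■

### 3.3. Convergence

From here to the end of Section 3, round $\kappa$ up to an integer. All the inequalities above remain valid. Put

$$\eta=\frac1{256\kappa},\qquad J=2^{14}\kappa .$$

The procedure **Improve**$(u,\hat G)$ starts from $x_0=u$. For $t=0,\dots,J-1$ it draws a uniform example $i_t$ and sets

$$b_t=h_{i_t}'(x_t(i_t))-h_{i_t}'(u(i_t)),\qquad x_{t+1}=x_t-\eta\big(x_t+\hat G+b_t\phi_{i_t}\big).$$

It returns the average $\bar u$ of $x_0,\dots,x_{J-1}$. The analysis is the usual one for SVRG, except that we must also control the mass.

**Proposition 3** *Fix $u$ and $\hat G$, and put*

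$$e=\hat G-G(u),\qquad R=\Delta(u)/16+\|e\|^2,\qquad S'=\operatorname{size}(u)+\operatorname{size}(\hat G)+J .$$

*Then Improve costs $O(JS')$, the size of $\bar u$ is at most $S'$, and $\mathbb E\Delta(\bar u)\le R$. Moreover,*

$$\operatorname{mass}(\bar u)\le\frac{\operatorname{mass}(u)}{64}+\operatorname{mass}(\hat G)+Z,\qquad\text{where }\ \mathbb EZ^2\le4\kappa\,(R+\Delta(u)).$$

**Proof**
Write $f_i(x)=[h_i'(x(i))-h_i'(u^*(i))]\phi_i$. Using $u^*+G(u^*)=0$, we can write the search direction $p_t=x_t+\hat G+b_t\phi_{i_t}$ as

$$p_t=(x_t-u^*)+f_{i_t}(x_t)-\Big(f_{i_t}(u)-\frac1n\sum_if_i(u)\Big)+e .$$

Conditionally on $x_t$, its mean is $\nabla F(x_t)+e$. By (2),

$$\mathbb E\|p_t\|^2\le8\kappa\Delta(x_t)+8\kappa\Delta(u)+4\|e\|^2 .$$

Strong convexity gives $\langle\nabla F(x),x-u^*\rangle\ge\Delta(x)+\frac12\|x-u^*\|^2$. It follows that

$$2\langle\nabla F(x)+e,\ x-u^*\rangle\ge2\Delta(x)-\|e\|^2 .$$

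Since $8\kappa\eta=1/32$, we obtain, conditionally on $x_t$,

$$\mathbb E\|x_{t+1}-u^*\|^2\le\|x_t-u^*\|^2-\frac{63}{32}\eta\Delta(x_t)+\frac{\eta}{32}\Delta(u)+\eta(1+4\eta)\|e\|^2 .$$

Sum over $t$, and use (1) and $\eta J=64$. This yields

$$\frac{63}{32}\cdot\frac1J\sum_{t<J}\mathbb E\Delta(x_t)\le\frac{\Delta(u)}{16}+(1+4\eta)\|e\|^2 .$$

So the average of the $\mathbb E\Delta(x_t)$ is at most $R$. By convexity, $\mathbb E\Delta(\bar u)\le R$.

Unrolling the recursion gives

$$x_t=(1-\eta)^tu-\big(1-(1-\eta)^t\big)\hat G-\eta\sum_{s<t}(1-\eta)^{t-1-s}b_s\phi_{i_s}.$$

We store $x_t$ and $\bar u$ in this form, which proves the bounds on size and cost. In $\bar u$, the absolute weight of $u$ is at most $1/(\eta J)=1/64$, that of $\hat G$ is at most 1, and that of each $b_s\phi_{i_s}$ is at most $1/J$. We may therefore take $Z=\frac1J\sum_s|b_s|$. By (2), $\mathbb Eb_s^2\le4\kappa(\mathbb E\Delta(x_s)+\Delta(u))$, and Jensen's inequality gives the bound on $\mathbb EZ^2$. ■

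### 3.4. MLR-MG Algorithm

The algorithm alternates the two procedures, asking for eight times more accuracy in each round. The letters MG stand for multilevel gradient.

**Algorithm 1: MLR-MG**

1. For MLR or LR, obtain $u_0$ from (4) with $T=8\kappa$. For a quadratic loss, put $u_0=0$. Set $j=0$.
2. While $8^j\kappa<10N$:
   - (a) Put $N_j=8^jJ$, $S_j=\min\{n,N_j\}$ and $m_j=\lceil10c\kappa\sqrt{N_j/S_j}\,\rceil$.
   - (b) If $S_j=n$, merge the terms of $u_j$ that have the same index.
   - (c) Compute $\hat G_j=\mathrm{Grad}(u_j,S_j,m_j)$.
   - (d) Put $u_{j+1}=\mathrm{Improve}(u_j,\hat G_j)$ and increase $j$ by one.
3. Return $w=u_j/(2\lambda)$.

**Theorem 4** *If $\kappa\le\nu$, then MLR-MG costs $O(\kappa\sqrt{\nu N})$ and its output satisfies $\mathbb E\,O(w)\le\min O+\epsilon/10$. For all parameter values, including $\gamma=\infty$,*

$$Q=O\big(\min\{\nu^2,\ \kappa\sqrt{\nu N}\}\big).$$

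**Proof**
We show by induction that

$$\operatorname{size}(u_j)\le N_j,\qquad \operatorname{rms}(\operatorname{mass}(u_j))\le10,\qquad \mathbb E\Delta(u_j)\le\frac{1}{8^j\kappa}=\frac{2^{14}}{N_j}. \tag{7}$$

For $j=0$ this follows from (4). For a quadratic loss it follows from $\Delta(0)\le F(0)=\lambda\le1/\kappa$.

Suppose (7) holds for $j$. Merging does not increase the mass, and after step (b) the size is at most $S_j$. So Theorem 2 applies conditionally on $u_j$. By (3), $\mathbb Eq(u_j)^2\le6$. If $S_j<n$ then $S_j=N_j$. Hence

$$\mathbb E\|\hat G_j-G(u_j)\|^2\le\frac{12}{N_j}+\frac{100c^2\kappa^2}{m_j^2S_j}\le\frac{13}{N_j},\qquad \operatorname{rms}(\operatorname{mass}(\hat G_j))\le\sqrt6+1 .$$

Proposition 3 now gives

$$\mathbb E\Delta(u_{j+1})\le\mathbb ER\le\frac{2^{10}+13}{N_j}\le\frac{2^{14}}{N_{j+1}}.$$

It also gives $\mathbb EZ^2\le4(\frac18+1)$, so

$$\operatorname{rms}(\operatorname{mass}(u_{j+1}))\le\frac{10}{64}+\sqrt6+1+\sqrt{4.5}<10 .$$

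Finally, $\operatorname{size}(u_{j+1})\le6S_j+J\le N_{j+1}$. This proves (7).

At termination $\mathbb E\Delta(u_j)\le1/(10N)$, which is the claimed accuracy. By Markov's inequality the output is an $\epsilon$-solution with probability at least $9/10$.

Since $\kappa\le S_j$, round $j$ costs

$$O\big(S_jm_j+\kappa(S_j+\kappa)\big)=O\big(\kappa\sqrt{S_jN_j}\big).$$

The quantity $\sqrt{S_jN_j}$ grows by a factor of at least $\sqrt8$ in each round, and the last round has $N_j=O(N)$. Step 1 costs $O(\kappa^2)$. The total is $O(\kappa\sqrt{\nu N})$.

It remains to bound $Q$ when $\nu^2<\kappa\sqrt{\nu N}$, a case that includes $\kappa>\nu$. If $\nu=n$, we read the whole kernel matrix. If $\nu=N$, then $N<\kappa$. For a 1-Lipschitz loss, (4) with $T=\lceil80N\rceil$ then costs $O(\nu^2)$. For a quadratic loss this case does not arise, because $\kappa=\epsilon N\le N$ before rounding. ■

## 4. Multiclass Version

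For $C$ classes, let $W=(w_1,\dots,w_C)$ and $W(i)=(\langle w_k,\phi_i\rangle)_{k\le C}$. Consider the objective

$$\frac1n\sum_i\ell_i(W(i))+\lambda\sum_k\|w_k\|^2 .$$

One kernel evaluation serves all the classes at once, so the same algorithm applies.

**Theorem 5** *Let each $\ell_i:\mathbb R^C\to\mathbb R$ be convex. Suppose that, in the Euclidean norm, its gradient is bounded by $B\ge1$ and is $\Gamma$-Lipschitz with $\Gamma\ge1$. Then the bound on $Q$ in Theorem 4 holds with $\kappa=\Gamma/(2\lambda)$ and $N=B^2/(2\lambda\epsilon)$.*

**Proof**
Put $u=2\lambda W/B$ and $h_i(z)=(2\lambda/B^2)\,\ell_i(Bz/(2\lambda))$. Then $F$ is $2\lambda/B^2$ times the objective, so the goal is again $\Delta\le1/N$. The gradient of $h_i$ is bounded by 1 and is $\kappa$-Lipschitz.

Use terms $\beta\otimes\phi_i$ with $\beta\in\mathbb R^C$. Replace absolute values by Euclidean norms, derivatives by gradients, and $\operatorname{sign}(\beta)$ by $\beta/\|\beta\|$. The preceding proofs use two properties of a term:

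$$\|\beta\otimes\phi_i\|\le\|\beta\|,\qquad \langle v,\beta\otimes\phi_i\rangle=\beta^Tv(i).$$

Both still hold. The inequality preceding (2) also holds for smooth convex functions on $\mathbb R^C$. Thus (1)–(4) and the four results of Section 3 hold with the same proofs and the same numbers of kernel evaluations. ■

The multiclass loss of Zhang et al. (2003) is

$$\sum_{k\ne y}\frac1\gamma\ln\big(1+e^{-\gamma(z_y-z_k-2)}\big).$$

Its gradient has norm at most $C$, and its Hessian has trace at most $\gamma C$. So we can take $B=C$ and $\Gamma=\gamma C$. For the softmax loss we can take $B=\sqrt2$ and $\Gamma=1$, and the number of kernel evaluations does not depend on $C$.

## 5. Hard Datasets

We return to two classes and allow every loss of Section 2.1, including the SVM loss. In this section, assume

$$m\ge8,\qquad 3m\text{ divides }n,\qquad \frac1{2n}\le\lambda\le\frac1{50}.$$

Divide $n$ *slots* into $m$ clusters of equal size. In each cluster, give two thirds of the slots the sign $+1$ and the rest the sign $-1$. Assign the examples to the slots by a uniformly random bijection $\pi$. Let $k(i)$ and $\sigma_i$ be the cluster and the sign of example $i$.

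Take orthonormal vectors $e_0,e_1,\dots,e_m,e_1',\dots,e_n'$. For any fixed labels, put

$$a_i=\theta e_0+\tfrac12\sigma_ie_{k(i)}+\tfrac12e_i',\qquad \phi_i=y_ia_i .$$

For $i\ne j$, the value $y_iy_jK_{ij}$ is $\theta^2$ if the clusters differ, and $\theta^2+\sigma_i\sigma_j/4$ if they agree. We choose $\theta$ so that the optimal coefficients reveal the hidden signs.

**Proposition 6** *There are numbers $\theta$ and $\delta$, independent of $\pi$, such that $\|a_i\|\le1$ and*

$$u^*=\frac1n\sum_i\Big(\frac14-\sigma_i\delta\Big)a_i,\qquad \delta\ge\frac{\min\{1,\kappa/m\}}{384}.$$

**Proof**
For $\alpha\in[1/6,1/3]$, let $\zeta(\alpha)$ be the point at which $-\alpha$ is a subgradient of $z\mapsto2\lambda g(z/(2\lambda))$. With the convention $1/\infty=0$,

$$\zeta(\alpha)=\begin{cases}2\lambda+\kappa^{-1}\ln\frac{1-\alpha}{\alpha}&\text{for MLR and SVM},\\ \kappa^{-1}\ln\frac{1-\alpha}{\alpha}&\text{for LR},\\ \kappa^{-1}(1-\alpha)&\text{for the quadratic losses}.\end{cases}$$

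In each case $\zeta$ is nonincreasing, is $(7.5/\kappa)$-Lipschitz, and takes values in $[\lambda,5.3\lambda]$.

Write $\alpha_\pm=\frac14\mp\delta$. By continuity, there is $\delta\in(0,1/12)$ with

$$\zeta(\alpha_+)-\zeta(\alpha_-)+\frac\delta{2m}+\frac\delta{2n}=\frac1{24m}. \tag{8}$$

The left side is at most $\delta(15/\kappa+1/m)$, which gives the bound on $\delta$.

Put $\bar\alpha=(2\alpha_++\alpha_-)/3\ge2/9$, and define $\theta$ by

$$\theta^2\bar\alpha+\frac1{16n}=\frac{\zeta(\alpha_+)+\zeta(\alpha_-)}2. \tag{9}$$

Our assumptions on $\lambda$ give $0\le\theta^2\le24\lambda\le1/2$. Hence $\|a_i\|^2=\theta^2+\frac12\le1$.

Let $u$ be the vector in the statement. Then

$$\begin{aligned}\langle u,a_i\rangle&=\theta^2\bar\alpha+\sigma_i\frac{2\alpha_+-\alpha_-}{12m}+\frac{\alpha_{\sigma_i}}{4n}\\&=\Big(\theta^2\bar\alpha+\frac1{16n}\Big)+\frac{\sigma_i}2\Big(\frac1{24m}-\frac\delta{2m}-\frac\delta{2n}\Big).\end{aligned}$$

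By (8) and (9), this equals $\zeta(\alpha_{\sigma_i})$. Therefore $u-\frac1n\sum_i\alpha_{\sigma_i}a_i=0$ is a subgradient of $F$ at $u$, and $u=u^*$. ■

**Proposition 7** *Suppose an algorithm makes at most $T\le nm/4000$ kernel evaluations and then guesses all the signs. With probability greater than $1/10$, at least $n/10$ of its guesses are wrong.*

**Proof**
By conditioning on its random bits, we may assume that the algorithm is deterministic. Diagonal entries carry no information, so we ignore them.

Call a query a *hit* if its two examples lie in the same cluster, and a *miss* otherwise. An example is *fresh* until it takes part in a hit. Its *degree* is the number of queries so far that involve it. The degree of a cluster is the sum of the degrees of its members.

*Hits are rare.* Fix a query number $t$ and one of the two positions in that query. Call the example in this position $i$, and the other one $j$. Let $E$ be the event that the query is a hit and that, just before it:

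- $i$ is fresh and has degree at most $m/8$;
- the cluster of $i$ has degree at most $n/8$;
- at most $n/8$ examples are not fresh.

For $\pi\in E$, choose an example $l$ that, at that moment, satisfies four conditions:

- it is fresh;
- it is outside the cluster of $i$;
- its cluster contains no example already compared with $i$;
- it has not been compared with any member of the cluster of $i$.

Each condition excludes at most $n/8$ examples, so there are at least $n/2$ choices.

Exchange the slots of $i$ and $l$ to obtain $\pi'$. All earlier queries involving $i$ or $l$ were misses, and by the last two conditions they remain misses. So the first $t-1$ answers are unchanged, and query $t$ is again $(i,j)$.

Thus $\pi'$ determines $i$ and $j$. Under $\pi'$, the example $l$ lies in the cluster of $j$. Each $\pi'$ therefore arises from at most $n/m$ pairs $(\pi,l)$. Counting pairs gives $\Pr(E)\le2/m$.

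*Most examples stay fresh.* Let $X$ be the final number of examples that are not fresh. At most $16T/m$ examples end with degree above $m/8$. At most $16T/n$ clusters end with degree above $n/8$, and they contain at most $16T/m$ examples. Any other example that stops being fresh while at most $n/8$ are not fresh does so through one of the $2T$ events $E$. Hence

$$\mathbb E\min\{X,n/8\}\le\frac{16T+16T+4T}{m}.$$

Since $X\le8\min\{X,n/8\}$, we get $\mathbb EX\le288T/m\le n/10$.

*Fresh signs cannot be guessed.* Permuting the slots of the fresh examples within each cluster changes no answer. It therefore changes neither the guesses nor the set of fresh examples. These permutations partition the bijections into classes, and we condition on one class.

If a cluster has $t_+$ and $t_-$ fresh examples of the two signs, the expected number of wrong guesses among them is at least $\min\{t_+,t_-\}$. This is at least $n/(3m)$ minus the number of members of the cluster that are not fresh. So the total number $Y$ of wrong guesses satisfies

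$$\mathbb EY\ge n/3-\mathbb EX\ge7n/30 .$$

Since $Y\le n$, it follows that $\Pr(Y\ge n/10)\ge7/30-1/10>1/10$. ■

## 6. Complexity Results

### 6.1. Matching Bounds

**Theorem 8** *Let $1/n\le\lambda\le1/100$ and $0<\epsilon\le10^{-8}$. For MLR with any $\gamma\ge1$, and for SVM, LR and the two quadratic losses,*

$$Q=\Theta\big(\min\{\nu^2,\ \kappa\sqrt{\nu N}\}\big).$$

*The implied constants are absolute.*

**Proof**
The upper bound is Theorem 4.

For the lower bound, first consider a dataset from Section 5. From an output $u=\sum_i\beta_ia_i$, guess $\sigma_i=+1$ exactly when $n\beta_i<1/4$. By Proposition 6, each wrong guess forces $\beta_i$ to differ from its optimal value by at least $\delta/n$. The coordinate of $u-u^*$ along $e_i'$ is then at least $\delta/(2n)$ in absolute value.

Put $D=1.2\cdot10^7>80\cdot384^2$. By (1) and Proposition 7, an algorithm with at most $nm/4000$ evaluations has, with probability greater than $1/10$,

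$$\Delta(u)\ge\frac{\delta^2}{80n}>\frac{\min\{1,\kappa/m\}^2}{Dn}. \tag{10}$$

Now take the parameters of the theorem, and define

$$\nu_0=\min\Big\{n,\frac N{4D}\Big\},\qquad m=\left\lfloor\min\left\{\frac{\nu_0}3,\ \frac\kappa2\sqrt{\frac N{4D\nu_0}}\right\}\right\rfloor .$$

Since $\epsilon\le1/(8D)$, we have $\nu_0\ge1/\lambda\ge100$. Also $\kappa\ge50$, so $m\ge25$. Let $n'$ be the largest multiple of $3m$ not exceeding $\nu_0$. Then $n'\ge\nu_0/2$.

Put $\rho=n'\lfloor n/n'\rfloor/n\in[1/2,1]$ and $\lambda'=\lambda/\rho$. The triple $(n',m,\lambda')$ satisfies the assumptions of Section 5, and its smoothness parameter is $\kappa'=\rho\kappa\ge\kappa/2$.

Take the dataset for this triple, repeat each example $\lfloor n/n'\rfloor$ times, and fill the remaining places with zero feature vectors. The objective of this dataset of size $n$ is a constant plus $\rho$ times the objective of the small one. Each of its kernel values can be obtained from at most one kernel value of the small one. An $\epsilon$-solution therefore gives a solution of the small problem whose rescaled error is at most

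$$\frac{2\lambda'\epsilon}{\rho}=\frac1{\rho^2N}\le\frac4N .$$

On the other hand, the choice of $\nu_0$ and $m$ gives

$$\frac{\min\{1,\kappa'/m\}^2}{Dn'}\ge\frac{4D\nu_0/N}{Dn'}\ge\frac4N .$$

By (10), an algorithm with at most $n'm/4000$ evaluations fails with probability greater than $1/10$ on average over $\pi$, and hence for some $\pi$. So

$$Q>\frac{n'm}{4000}=\Omega\big(\min\{\nu_0^2,\ \kappa\sqrt{\nu_0N}\}\big).$$

Since $\nu_0\ge\nu/(4D)$, the proof is complete. ■

### 6.2. From LR to SVM

Table 1 lists the four regimes of Theorem 8. The baseline is the better of stochastic gradient descent and reading the whole kernel matrix.

*Table 1.* Kernel evaluations, up to constant factors.

| Range | Baseline | Optimal |
|---|---|---|
| $N\le\min\{\kappa,n\}$ | $1/(\lambda\epsilon)^2$ | $1/(\lambda\epsilon)^2$ |
| $\kappa\le N\le n$ | $1/(\lambda\epsilon)^2$ | $\gamma/(\lambda^2\epsilon)$ |
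| $n\le N\le n^3/\kappa^2$ | $n^2$ | $(\gamma/\lambda)\sqrt{n/(\lambda\epsilon)}$ |
| $N\ge\max\{n,n^3/\kappa^2\}$ | $n^2$ | $n^2$ |

The cost grows linearly in $\gamma$ until it reaches the SVM cost $\nu^2$. Approximating the SVM objective within $\epsilon$ through the bound $\ln2/\gamma$ requires $\gamma$ of order $1/\epsilon$. For $N\le n$, this is exactly where the two costs meet.

For fixed $\gamma$ and $\lambda$, linear training time carries over to every bounded kernel. Let $w^*$ be the exact solution, let $n\ge\kappa$, and take $N=t^2n$ with $t\ge1$. In time $O(t\gamma n/\lambda)$, MLR-MG returns with probability at least $9/10$ a vector satisfying

$$\|w-w^*\|\le\frac1{t\lambda\sqrt{2n}} .$$

This bounds the difference between the two predictions at every input with $\|\phi\|\le1$. Letting $t$ grow arbitrarily slowly makes that difference $o(n^{-1/2})$. By Theorem 8, reaching the same objective error for SVM takes $\Omega(n^2)$ evaluations in the worst case, for large $n$.

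## 7. Concluding Remarks

We have found the number of kernel evaluations needed along the whole family from logistic regression to SVM, with the correct dependence on $n$, $\lambda$, $\gamma$ and $\epsilon$. Both bounds come from the same quantity. With $m\ge\kappa$ evaluations per example, each coefficient can be determined only to about $\kappa/m$. Proposition 7 shows that these errors cannot be removed, and Theorem 2 shows that they need not accumulate.

The results have several limits. The lower bound is a worst case over kernels accessed through their values, so a known formula or a rapidly decaying spectrum may allow faster training. We have not treated an unpenalized intercept, and we do not claim that the dependence on the number of classes in Section 4 is optimal. Our constants are large, and we have not run experiments.

## Appendix

**Proof of Proposition 1:**
Step 1 costs $O(\operatorname{size}(v)+M)$ by the alias method (Vose, 1991). Each correction in step 2 costs $O(\operatorname{size}(v)+M+r)$. The output has at most $M+r\le2M$ terms.

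The vector $z_0$ is the average of $M$ independent vectors with mean $v$ and norm at most $A$. Therefore $\mathbb E\|v-z_0\|^2\le A^2/M$.

Put $\xi_t=v(i_t)-z_{t-1}(i_t)$. Since $K_{ii}\le1$,

$$\|v-z_t\|^2=\|v-z_{t-1}\|^2-2\xi_t^2+\xi_t^2K_{i_ti_t}\le\|v-z_{t-1}\|^2-\xi_t^2 .$$

Thus $\sum_{t=1}^r\xi_t^2\le\|v-z_0\|^2$. Because $i_t$ is uniform and independent of $z_{t-1}$, we have $\mathbb E\xi_t^2=\mathbb E\|v-z_{t-1}\|_n^2$. Averaging over $t$ proves the first bound.

By the Cauchy-Schwarz inequality, the output has mass at most

$$A+\sum_t|\xi_t|\le A+\sqrt r\,\|v-z_0\| .$$

Taking the root mean square proves the second bound. ■

**Proof of (4):**
Start from $x_0=0$. At step $t$, draw a uniform example $i$ and put

$$x_t=(1-\eta_t)x_{t-1}-\eta_th_i'(x_{t-1}(i))\phi_i,\qquad \eta_t=\frac2{t+1},$$

using a subgradient in the case of SVM. Every iterate has mass at most 1, so every stochastic gradient has norm at most 2. With $R_t=\mathbb E\|x_t-u^*\|^2$, strong convexity gives

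$$\mathbb E\Delta(x_{t-1})\le\frac4{t+1}+\frac{t-1}4R_{t-1}-\frac{t+1}4R_t .$$

Multiplying by $t$ and summing gives $\sum_{t=1}^Tt\,\mathbb E\Delta(x_{t-1})\le4T$. Hence the weighted average

$$u=\frac2{T(T+1)}\sum_{t=1}^Tt\,x_{t-1}$$

satisfies $\mathbb E\Delta(u)\le8/(T+1)$. It has mass at most 1 and at most $T$ terms, and each step costs $O(T)$. ■
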